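# Approximation Limits of Stable Distance-Aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distance-aware influence maximization (DAIM) asks for $k$ seeds that maximize influence when each user's weight decays exponentially with the distance to a promoted store. Wang, Zhang, Zhang and Lin answer such queries from an offline index with ratio $1-1/e-\epsilon$. Unlimited offline time raises the ratio to $1-\epsilon$, but a tiny move of the store may then replace every seed. We study how far the ratio can be improved if sufficiently close queries must agree on all but $\beta k$ seeds. We use the independent cascade model, and require answers to depend only on the query and to meet the ratio at every query. For one store and $k\to\infty$, the best worst-case ratio is exactly $(19+6\beta^2+2\beta^3)/27$. For $t$ stores, it tends to $1-(2t/(2t+1))^{2t+1}$ as $\beta\to0$. This value is $19/27$ for one store and tends to $1-1/e$ as $t$ grows. The impossibility proofs are topological and hold for any amount of time and space. For fixed $t$ and large $k$, we also obtain ratio $1-1/e-\epsilon$ with at most $2t+1$ seed changes between close queries, after preprocessing that is polynomial in the network size, $1/\epsilon$ and the width of the query region in decay lengths.

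**Index Terms**—Influence maximization, distance-aware, stability, lower bound, Sperner's lemma

## 1 Introduction

Influence maximization looks for $k$ users whose adoption of a product starts the largest expected cascade [3]. Wang et al. [1], [2] introduced its distance-aware version, in which a user counts for less the farther they are from the promoted store. Their RIS-DA index solves the problem offline at sample locations called pivots. It then answers any given query with ratio $1-1/e-\epsilon$ and probability $1-\delta$. They also raise the question of promoting several stores together.

Beating $1-1/e$ by a constant is NP-hard [3], [5], but this only constrains the time spent building an index. If an optimal seed set is stored at each point of a fine grid, the nearest pivot gives ratio $1-\epsilon$. In this paper, we show that a natural requirement on the answers imposes a limit that no offline effort removes.

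**Motivation.** Seeds are people who must be contacted and paid, while a store's coordinates are often provisional. It is therefore desirable that nearly equal queries get nearly equal answers.

**Example 1.** *Take a network without edges, with $k$ users at each of two points. The greedy algorithm of [1, Algorithm 1] selects the group nearer to the store. If the store is almost equidistant from the two, an arbitrarily small correction of its address replaces all $k$ seeds.*

Here the seeds could be exchanged one at a time at almost no loss. In general this is costly, because parts of different good seed sets may reach the same people. Call an index *$\beta$-stable* if sufficiently close queries differ in at most $\beta k$ seeds. Our results for $t$ stores are expressed through

$$\rho_t(\beta)=1-\frac{2t(1-\beta)}{2t+1}\left(\frac{2t+\beta}{2t+1}\right)^{2t},\qquad \rho_\infty(\beta)=1-(1-\beta)e^{-(1-\beta)}.$$

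**Challenges.** There are two obstacles to proving a tight limit. *First*, the index knows the whole network and the objective varies continuously, so nothing can be hidden from it. For large $k$, ratio $3/4-\epsilon$ is attainable along any one line of queries, so the proof must use the plane. *Second*, with many stores, a seed set that is useless at one store keeps almost all of its value. The usual covering theorems do not control such partly useful sets, and we need a weighted version.

**Contributions.** We prove the following under the independent cascade model with exponential decay.

- For one store, the best worst-case ratio of a $\beta$-stable index as $k\to\infty$ is exactly $\rho_1(\beta)=(19+6\beta^2+2\beta^3)/27$, for every $\beta\in(0,1]$. Even if half of the seeds may change at once, it is below $0.769$.
- For $t$ stores, that ratio lies between $\rho_t(\beta)$ and $\rho_t(\beta)+\min\{\beta,1/t\}$. Hence no index with $o(k)$ changes beats the constant $1-1/e$ of [1] by a margin independent of $t$. The impossibility needs no complexity assumption. The index attaining $\rho_t(\beta)$ uses exact optima at its pivots.
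- The limits extend to randomized indexes whose failure probability per query is small relative to the stability radius.
- For fixed $t$ and large $k$, ratio $1-1/e-\epsilon$ is achievable with at most $2t+1$ changes between close queries. The expected preprocessing time is polynomial in the network size, $1/\epsilon$, $\log(1/\delta)$ and the width of the query region in decay lengths.

**Roadmap.** Section 2 gives definitions and tools. Section 3 proves the impossibility results, and Section 4 builds the indexes. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

Section 2.1 defines the problem and Section 2.2 states the known results that we use. Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $Q=(q_1,\dots,q_t)$ | a query with $t$ stores |
| $D(Q,Q')$ | $\max_i\lVert q_i-q'_i\rVert$, in the Euclidean norm |
| $I_Q(S)$, $OPT_Q$ | influence of $S$; its maximum over seed sets |
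| $\Phi(Q)$ | the seed set returned for $Q$ |
| $(a)_+$ | $\max\{a,0\}$ |

TABLE 1. Notation

### 2.1 Problem Definition

A geo-social network is a directed graph $\mathcal G=(V,E)$ on $n\ge k$ nodes, each located in the plane. In the independent cascade (IC) model, each edge is live independently with a given probability, and $I(S,v)$ is the probability that $S$ reaches $v$ along live edges. Seeds reach themselves. A *seed set* has at most $k$ nodes.

A query lists $t$ labelled stores in a square of side $\Delta$. We weight each user by the nearest store. For a decay rate $\alpha>0$,

$$w(v,Q)=e^{-\alpha\min_i\lVert v-q_i\rVert},\qquad I_Q(S)=\sum_{v\in V}I(S,v)\,w(v,Q).$$

For $t=1$ this is the objective of [1], up to a constant factor. The function $I_Q$ is monotone and submodular. As in [1, Lemma 8], the triangle inequality gives

$$I_{Q'}(S)\ge e^{-\alpha D(Q,Q')}I_Q(S),\tag{1}$$

and the same inequality holds for $OPT$.

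**Definition 1 (Stable Index).** *An index defines a map $\Phi$ from queries to seed sets. It has ratio $\rho$ if $I_Q(\Phi(Q))\ge\rho\,OPT_Q$ for every $Q$. It is $\beta$-stable with radius $r>0$ if*

$$|\Phi(Q)\setminus\Phi(Q')|\le\beta k\quad\text{whenever }D(Q,Q')\le r.\tag{2}$$

The radius may be arbitrarily small and may depend on the network. We do not restrict how $\Phi$ is computed.

**Problem Statement.** For $\beta\in(0,1]$, let $\rho_t^*(\beta)$ be the supremum of the $\rho$ such that, for all sufficiently large $k$, every network and query square admit a $\beta$-stable index with ratio $\rho$. Our aim is to determine $\rho_t^*(\beta)$.

### 2.2 Preliminary

**Sperner's lemma [14].** Label the vertices of a triangulated triangle by $1,2,3$, so that label $c$ never occurs on the $c$-th side. Then some small triangle has all three labels.

**Surjectivity.** A continuous map of a convex polytope to itself that sends each facet into itself is onto. Indeed, on the boundary it is homotopic to the identity along straight lines. Radial projection from a missed interior point would then make the boundary sphere contractible.

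**Concentration [20].** An average of $N$ independent $[0,1]$ variables exceeds its mean by more than $a$ with probability at most $e^{-2a^2N}$, and likewise below (Hoeffding). A martingale with at most $k$ steps, each of absolute value at most $b$, falls by more than $a$ with probability at most $e^{-a^2/(2kb^2)}$ (Azuma).

**Local lemma [19], [20].** Suppose finitely many bad events are determined by independent variables. Each has probability at most $p$ and shares variables with at most $m-1$ others, where $m\ge2$ and $epm\le1$. Then some outcome avoids them all. Repeatedly resampling the variables of an occurring bad event finds such an outcome, with at most one expected resampling per event.

## 3 Limits of Stable Indexes

Section 3.1 builds the hard network and reduces its objective to an explicit formula. Sections 3.2 and 3.3 show that a stable index must make this formula small somewhere. Section 3.4 combines these steps.

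### 3.1 The Hard Network

Rescale the plane so that $\alpha=1$, and fix $\sigma\in(0,1/10]$.

**Cities.** Let $W(q)=\sum_{z\in\sigma\mathbb Z^2}e^{-\lVert z-q\rVert}$ and $W=W(0)\ge1$. Every $q$ is within $\sigma/\sqrt2$ of a lattice point, so $|W(q)-W|\le\sigma W$. Choose $L$ such that, for every $q$, the lattice points farther than $L$ from $q$ contribute at most $\sigma W$ to $W(q)$.

Take equilateral triangles $T_1,\dots,T_t$ of height $10(L+1)$, at mutual distance at least $100(L+1)$. The *sites* of city $i$ are the lattice points within distance $L$ of $T_i$. We only use queries in $\mathcal T=T_1\times\dots\times T_t$. For these, store $i$ is the nearest store to every site of city $i$.

Let $b_{i,1},b_{i,2},b_{i,3}$ be the barycentric coordinates of $T_i$, extended affinely to the plane. Each changes by at most $1/10$ over distance $L+1$.

**Teams.** For each $j\in J=\{1,2,3\}^t$, create a *team* $H_j$ of $k$ nodes, placed at an arbitrary site. Team $j$ *serves* a site $z$ of city $i$ if $b_{i,j_i}(z)>1/5$.

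Let $M$ be the number of sites, and put $N=\lceil(3^tk+\ln M)/\sigma^2\rceil$ *followers* at each site. Each follower receives one edge of probability $1$ from each team serving its site. There are no other edges. We choose the sources of these edges at random, following the idea of Feige's partition systems [5].

For a seed set $S$, let $x_j(S)=|S\cap H_j|/k$. The vector $x(S)$ lies in

$$\Sigma=\Big\{x\in\mathbb R_{\ge0}^J:\sum_jx_j\le1\Big\}.$$

Team $j$ is *blocked* at store $i$ of $Q$ if $b_{i,j_i}(q_i)\le1/10$. Define

$$F_i(Q,x)=1-\prod_{j\text{ not blocked at store }i}(1-x_j),\qquad F(Q,x)=\frac1t\sum_{i=1}^tF_i(Q,x).$$

**Lemma 1.** *The edges can be chosen so that, for every seed set $S$ and all $P,Q\in\mathcal T$ with $D(P,Q)\le1$,*

$$I_P(S)\le\big(F(Q,x(S))+10\sigma\big)\,OPT_P.$$

*Proof:* Choose the source of each edge independently and uniformly from its team. A fixed set of team members with fractions $x_j$ reaches each follower at $z$ independently with probability $1-\prod_{j\text{ serves }z}(1-x_j)$. By Hoeffding's inequality, the fraction reached exceeds this by more than $\sigma$ with probability at most $e^{-2\sigma^2N}$. Since $M2^{3^tk}e^{-2\sigma^2N}<1$, we can fix edges for which this happens for no site and no set.

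Write $P=(p_1,\dots,p_t)$. Choose $j$ with $b_{i,j_i}(p_i)\ge1/3$ for all $i$. This team serves all sites within $L$ of each $p_i$, so

$$OPT_P\ge(1-2\sigma)\,tNW.$$

Now consider $S$. Its own nodes weigh at most $k\le\sigma N$ in total. In city $i$, the followers farther than $L$ from $p_i$ weigh at most $\sigma NW$. Every other site of that city is within $L+1$ of $q_i$, so no team blocked at store $i$ of $Q$ serves it. At such a site, the team members in $S$ reach at most a fraction $F_i(Q,x(S))+\sigma$ of the followers. Writing $F=F(Q,x(S))$, we get

$$I_P(S)\le tNW\big(2\sigma+(1+\sigma)(F+\sigma)\big)\le tNW(F+5\sigma).$$

Finally, $F+5\sigma\le(1-2\sigma)(F+10\sigma)$. □

### 3.2 One Store

For $t=1$ there are three teams, each blocked along one side of the triangle.

**Lemma 2.** *Let $t=1$ and $\beta\in[0,1]$. For every $\beta$-stable $\Phi$, some $q\in T_1$ satisfies $F(q,x(\Phi(q)))\le\rho_1(\beta)$.*

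*Proof:* Write $x(q)$ for $x(\Phi(q))$. Subdivide $T_1$ into equilateral triangles whose side is at most the stability radius. Label each vertex $q$ by an unblocked team $c$ with the largest $x_c(q)$. An unblocked team exists because some barycentric coordinate is at least $1/3$. Label $c$ does not occur on the side $b_{1,c}=0$. By Sperner's lemma, some small triangle has vertices $q^1,q^2,q^3$ labelled $1,2,3$.

Assume without loss of generality that $a=x_1(q^1)$ is the smallest of the three numbers $x_c(q^c)$. Stability gives

$$x_c(q^1)\ge x_c(q^c)-\beta\ge a-\beta.$$

Put $y_c=\min\{x_c(q^1),a\}$. By the labelling rule, $y_c=x_c(q^1)$ for every team unblocked at $q^1$. Hence

$$1-F(q^1,x(q^1))\ge(1-y_1)(1-y_2)(1-y_3).$$

The $y_c$ differ by at most $\beta$ and have sum at most $1$. Raise them equally until the sum is $1$, which does not increase the product. Now $y$ lies in the hexagon $\{\sum_cy_c=1,\ |y_c-y_{c'}|\le\beta\}$, whose vertices are the permutations of

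$$\tfrac13(1+2\beta,\,1-\beta,\,1-\beta)\quad\text{and}\quad\tfrac13(1+\beta,\,1+\beta,\,1-2\beta).$$

On this hexagon the three factors are nonnegative and their geometric mean is concave. The product is therefore minimized at a vertex. Its values at the two kinds of vertex are $\frac2{27}(4-3\beta^2-\beta^3)$ and $\frac2{27}(4-3\beta^2+\beta^3)$. The smaller equals $1-\rho_1(\beta)$. □

### 3.3 Several Stores

Let $m_j(Q)$ be the number of stores of $Q$ at which team $j$ is blocked. The next lemma finds a query at which a team can hold a large share of the budget only if it is blocked at many stores.

**Lemma 3.** *For every continuous $y:\mathcal T\to\Sigma$, there is a $Q\in\mathcal T$ such that*

$$y_j(Q)\le\frac{2m_j(Q)+1}{2t+1}\quad\text{for all }j\in J.\tag{3}$$

*Proof:* Suppose not. Then the sets

$$O_j=\{Q\in\mathcal T:(2t+1)y_j(Q)>2m_j(Q)+1\}$$

cover $\mathcal T$. They are relatively open, because $m_j(Q')\le m_j(Q)$ for all $Q'$ near $Q$. Take continuous functions $\phi_j\ge0$ with sum $1$ such that $\phi_j$ vanishes outside $O_j$.

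Let $\tau_{i,c}$ be the vertex of $T_i$ with $b_{i,c}=1$. Define a continuous map $\pi_j:\mathcal T\to\mathcal T$ by

$$\pi_j(Q)_i=(1-s)\,q_i+s\,\tau_{i,j_i},\qquad s=\min\{1,\,10\,b_{i,j_i}(q_i)\}.$$

This map sends each facet $\{b_{i,c}(q_i)=0\}$ of $\mathcal T$ into itself. Indeed, if $c=j_i$ then $s=0$, and otherwise $b_{i,c}(\tau_{i,j_i})=0$. Facets are convex, so

$$\Gamma(Q)=\sum_j\phi_j(Q)\,\pi_j(Q)$$

has the same property. Therefore $\Gamma$ maps onto $\mathcal T$.

On the other hand, $\pi_j(Q)_i=\tau_{i,j_i}$ whenever $j$ is not blocked at store $i$. So $\pi_j(Q)$ lies in an affine subspace of dimension $2m_j(Q)$, determined by $j$ and its set of blocked stores. Let $J'=\{j:\phi_j(Q)>0\}$. By the definition of $O_j$,

$$\sum_{j\in J'}(2m_j(Q)+1)<(2t+1)\sum_{j\in J'}y_j(Q)\le2t+1.$$

The point $\Gamma(Q)$ lies in the affine hull of the subspaces for $j\in J'$. This hull has dimension at most $\sum_{j\in J'}(2m_j(Q)+1)-1\le2t-1$. Only finitely many such hulls occur, so the image of $\Gamma$ has measure zero in $\mathbb R^{2t}$. This is a contradiction. □

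We next bound the value of every vector close to one that satisfies (3).

**Lemma 4.** *Let $Q\in\mathcal T$, $x,y\in\Sigma$ and $\beta\in[0,1]$. Suppose that $y_j\le(2m_j(Q)+1)/(2t+1)$ for all $j$, and that $\sum_j(x_j-y_j)_+\le\beta$. Then*

$$F(Q,x)\le\min\{\rho_t(0)+\beta,\ \rho_\infty(\beta)+1/t\}.$$

*Proof:* Pick a store uniformly at random, and let $\xi_j$ indicate that team $j$ is not blocked there. Then

$$1-F(Q,x)=\mathbb E\prod_j(1-x_j\xi_j).\tag{4}$$

Put $s_j=\mathbb E\xi_j=1-m_j(Q)/t$, $\kappa=2t/(2t+1)$ and $\varphi(u)=-\ln(1-u)$. The hypothesis on $y$ says that

$$1-y_j\ge\kappa s_j.\tag{5}$$

Teams with $s_j=0$ do not affect (4), so we discard them. All remaining teams have $y_j<1$.

*First bound.* The function $\chi(u)=-u\ln u/(1-u)$ increases on $(0,1)$, since its derivative is $(u-1-\ln u)/(1-u)^2$. The function $\varphi(u)/u$ also increases. By (5),

$$s_j\varphi(y_j)\le y_j\,\frac{-s_j\ln(\kappa s_j)}{1-\kappa s_j}=\frac{y_j}{\kappa}\chi(\kappa s_j)\le\frac{y_j}{\kappa}\chi(\kappa)=-(2t+1)\,y_j\ln\kappa.$$

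Jensen's inequality now gives

$$1-F(Q,y)\ge\exp\Big(-\sum_js_j\varphi(y_j)\Big)\ge\kappa^{2t+1}=1-\rho_t(0).$$

The partial derivatives of $F(Q,\cdot)$ lie in $[0,1]$ on the unit cube. Hence $F(Q,x)\le\rho_t(0)+\beta$.

*Second bound.* Replace $y$ by the coordinatewise minimum of $x$ and $y$. Then (5) still holds, and $x-y$ is nonnegative with sum at most $\beta$. The right side of (4) is concave when mass is moved between two coordinates. As in pipage rounding [17], we can therefore move all of $x-y$ onto one team $*$ without increasing (4). So assume that $x_j=y_j$ for $j\ne*$.

Put

$$a=1-x_*,\qquad \eta=(\kappa-\beta-a)_+,\qquad B=a+(1-a)\eta.$$

Then $\sum_{j\ne*}y_j\le a$ and $a+\eta\le1$. Moreover, (5) gives $a\ge\kappa s_*-\beta$, so $\eta\le1-s_*$. Define

$$\zeta=a+(1-a)(1-\xi_*)\frac{\eta}{1-s_*},\qquad X=\sum_{j\ne*}\xi_j\varphi(y_j),$$

where $\zeta=a$ if $\eta=0$. We have $a\le\zeta\le1-x_*\xi_*$ and $\mathbb E\zeta=B$. Consequently $\mathbb E[\zeta\xi_j]\le as_j+(1-a)\eta$.

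The power series of $\varphi$ gives $(1-u)\varphi(u)\le u-u^2/2$ and $\varphi(u)\le u+u^2/(2(1-u))$. For $j\ne*$, using (5) and $y_j\le a$, we obtain

$$s_j\varphi(y_j)\le y_j-\frac{y_j^2}2+\frac{y_j}{2t},\qquad(1-a)\varphi(y_j)\le(1-a)y_j+\frac{y_j^2}2.$$

Therefore

$$\mathbb E[\zeta X]\le\sum_{j\ne*}\Big(By_j+\frac{(\eta-a)y_j^2}2+\frac{ay_j}{2t}\Big)\le Ba+\frac{\eta^2}2+\frac1{2t},$$

where we used $(\eta-a)_+a^2\le\eta^2$. Since $e^{-X}\ge e^{-a}(1+a-X)$,

$$1-F(Q,x)\ge\mathbb E[\zeta e^{-X}]\ge e^{-a}\Big(B-\frac{\eta^2}2\Big)-\frac1{2t}.$$

Because $a+\eta\le1$, we also have

$$(a+\eta)e^{-\eta}\le(a+\eta)(1-\eta+\eta^2/2)\le B-\eta^2/2.$$

Thus $1-F(Q,x)\ge(a+\eta)e^{-(a+\eta)}-1/(2t)$. Finally, $a+\eta\ge1-\beta-1/(2t+1)$, and $ue^{-u}$ is increasing and $1$-Lipschitz on $[0,1]$. This gives $1-F(Q,x)\ge(1-\beta)e^{-(1-\beta)}-1/t$. □

### 3.4 The Impossibility Theorem

Let $U_1(\beta)=\rho_1(\beta)$. For $t\ge2$, let $U_t(\beta)=\min\{\rho_t(0)+\beta,\ \rho_\infty(\beta)+1/t\}$.

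**Theorem 1.** *For every $t\ge1$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every $k\ge1$, there is an IC network with at most $Ck$ nodes and edges, in a square of side $C/\alpha$, such that for every $\beta\in[0,1]$ and every $\beta$-stable $\Phi$, some $t$-store query $P$ satisfies*

$$I_P(\Phi(P))\le(U_t(\beta)+\epsilon)\,OPT_P.$$

*Proof:* Use the network of Lemma 1 with $\sigma=\epsilon/10$. The size bounds follow from the construction. For $t=1$, combine Lemma 2 with Lemma 1 for $P=Q$.

For $t\ge2$, let $r\le1$ be a stability radius. Take a maximal set $\mathcal X\subset\mathcal T$ with pairwise distances at least $r/2$. For $Q\in\mathcal T$, let $y(Q)$ be the average of the vectors $x(\Phi(P))$, $P\in\mathcal X$, with weights proportional to $(r/2-D(P,Q))_+$. By maximality some weight is positive, so $y$ is a continuous map to $\Sigma$.

Take $Q$ from Lemma 3, and any $P\in\mathcal X$ with positive weight at $Q$. Every $P'$ with positive weight is within $r$ of $P$, so

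$$\sum_j\big(x_j(\Phi(P))-x_j(\Phi(P'))\big)_+\le\frac{|\Phi(P)\setminus\Phi(P')|}{k}\le\beta.$$

By convexity, $\sum_j(x_j(\Phi(P))-y_j(Q))_+\le\beta$. Lemmas 4 and 1 complete the proof. □

Every directed path in the hard network is a single edge of probability $1$. The maximum influence arborescence model used by MIA-DA [1] is exact on such networks, so Theorem 1 holds in that model too.

RIS-DA guarantees its ratio separately for each query, with probability $1-\delta$. The next statement covers guarantees of that kind.

**Corollary 1.** *Take the network of Theorem 1, and let $0<r\le1/\alpha$. Suppose a random index exceeds ratio $U_t(\beta)+\epsilon$ on each fixed query with probability at least $1-\delta$. Suppose it also satisfies (2) on each fixed pair with probability at least $1-\delta$. Then $\delta=\Omega((\alpha r)^{2t})$, with a constant depending only on $t$ and $\epsilon$.*

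*Proof:* The proof of Theorem 1 evaluates $\Phi$ on a fixed set of $O((\alpha r)^{-2t})$ queries, namely the vertices of the subdivision or the set $\mathcal X$. It applies (2) only to pairs in this set, and each member has $O(1)$ partners within distance $r$. Every realization of the index fails on one of these queries or pairs. A union bound gives the claim. □

For the choice $\delta=1/n$ made in [1], beating the limit with one store thus forces $r=O(1/(\alpha\sqrt n))$. The corollary does not concern ratios that hold only in expectation.

## 4 Stable Index Construction

Our index stores one list of nodes per pivot and answers a query with prefixes of nearby lists. Section 4.1 describes query processing, and Section 4.2 chooses the lists. Section 4.3 obtains ratio $\rho_t(\beta)-\epsilon$, and Section 4.4 gives the polynomial-time version. Throughout, $\epsilon\in(0,1)$, $\gamma=\epsilon/10$ and $d=2t$.

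### 4.1 Query Processing

View a query as a point of $\mathbb R^d$. Partition $\mathbb R^d$ into half-open grid cubes of side $h=\gamma/(\sqrt2\alpha)$. The *pivots* are the corners of the cubes that meet the query space. By (1), influences and optima vary by a factor of at most $e^\gamma$ over a closed cube.

For $\theta$ uniform in $[0,1)$, let

$$\lambda_P(Q)=\Pr\big[\,h\lfloor Q/h+\theta\mathbf 1\rfloor=P\,\big].$$

These are the interpolation weights of the standard Kuhn triangulation. Each coordinate jumps at most once as $\theta$ grows, so at most $d+1$ corners of the cube of $Q$ have positive weight.

**Algorithm 1: Stable Query Processing**

**Input:** a query $Q$ and a parameter $\beta\in[0,1]$. **Output:** a seed set $\Phi(Q)$.

1. Let $P^*$ maximize $\lambda_P(Q)$, breaking ties lexicographically.
2. Set $\mu_P=(1-\beta)\lambda_P(Q)+\beta\cdot\mathbf 1[P=P^*]$.
3. Return the union over $P$ of the first $\lfloor\mu_Pk\rfloor$ entries of the list of $P$.

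**Lemma 5.** *For any lists, Algorithm 1 satisfies*

$$|\Phi(Q)\setminus\Phi(Q')|\le\beta k+2t+1+\frac{20\,t\alpha k}{\epsilon}\,D(Q,Q').\tag{6}$$

*Moreover, $1-\prod_P(1-\mu_P)\ge\rho_t(\beta)$ for every query.*

*Proof:* For the same $\theta$, the roundings of $Q$ and $Q'$ differ with probability at most $\lVert Q-Q'\rVert_1/h\le d\alpha D(Q,Q')/\gamma$. Hence

$$\sum_P(\mu_P(Q)-\mu_P(Q'))_+\le\beta+d\alpha D(Q,Q')/\gamma.$$

Taking floors adds at most one entry for each of the at most $d+1$ lists used by $Q$. This proves (6).

Let $u=1-\mu_{P^*}$. Since $\lambda_{P^*}\ge1/(d+1)$, we have $u\le d(1-\beta)/(d+1)$. The AM–GM inequality gives $\prod_P(1-\mu_P)\le u(1-u/d)^d$. This function increases on $[0,d/(d+1)]$, and at $u=d(1-\beta)/(d+1)$ it equals $1-\rho_t(\beta)$. □

### 4.2 Choosing the Lists

Let $f_P$ be the objective at pivot $P$. It is $I_P$ in Section 4.3 and a sampled estimate in Section 4.4. Both are monotone and submodular.

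Assume $k\ge(d+1)/\gamma$, and put $g=\lfloor\gamma k/(d+1)\rfloor$. The list of $P$ has two parts, and may contain repetitions.

- The *head* $A_P$ consists of the first $g$ greedy choices for $f_P$. Greedy gains do not increase, so adding one node to a superset of $A_P$ gains at most $f_P(A_P)/g$.
- The *tail* has $k$ random entries. It is either a uniformly random ordering of a fixed $k$-set, or $k$ independent draws from a fixed distribution. Different tails are independent.

Since $\mu_{P^*}\ge1/(d+1)$, the answer to a query contains $A_{P^*}$. It also contains the first $\ell_P=(\lfloor\mu_Pk\rfloor-g)_+$ entries of each tail, where

$$\sum_P(\mu_P-\ell_P/k)\le(d+1)(g+1)/k\le2\gamma.\tag{7}$$

A *test* in a cube consists of a corner $P^*$ and nonnegative integers $\ell_P$ on the corners, with sum at most $k$ and at most $d+1$ of them nonzero. Let $Y$ be the union of $A_{P^*}$ and the corresponding tail prefixes. The test *passes* if

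$$f_{P^*}(Y)\ge\mathbb E f_{P^*}(Y)-\gamma f_{P^*}(A_{P^*}).\tag{8}$$

**Lemma 6.** *There is a $k_0$, polynomial in $t$ and $1/\epsilon$ and independent of the network and $\Delta$, such that for $k\ge k_0$ some outcome of the tails passes all tests.*

*Proof:* Fix a test, and reveal its at most $k$ random entries one at a time. Consider two possible values of the next entry. Couple the remaining entries by exchanging these two values in a random ordering, or by keeping the other independent draws equal. The two resulting sets $Y$ each add one node to a common superset of $A_{P^*}$.

Thus the martingale of conditional expectations of $f_{P^*}(Y)$ has steps of size at most $f_{P^*}(A_{P^*})/g$. By Azuma's inequality, the test fails with probability at most

$$\exp\Big(-\frac{\gamma^2g^2}{2k}\Big)\le\exp\Big(-\frac{\gamma^4k}{8(d+1)^2}\Big).$$

Call a cube bad if one of its tests fails. A cube has at most $2^d(2^d(k+1))^{d+1}$ tests. It is therefore bad with probability at most $1/(e3^d)$ once $k$ exceeds a suitable polynomial in $d/\gamma$. Each cube shares tails with at most $3^d-1$ others, so the local lemma applies. □

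### 4.3 Approximation Guarantee

**Theorem 2.** *Let $\beta\in[0,1]$ and $k\ge k_0(t,\epsilon)$. Every IC network and query square admit an index that satisfies (6) and has ratio $\rho_t(\beta)-\epsilon$. For fixed $t$, it stores $O((1+\alpha\Delta/\epsilon)^{2t}k)$ node identifiers and answers a query in $O(k)$ time. Its construction uses exact optima at the pivots.*

*Proof:* Let the tail of $P$ be a random ordering of an optimal $k$-set $S_P$, and fix an outcome given by Lemma 6. Consider a query $Q$ and its test. Write $f=I_{P^*}$ and $K=e^{-2\gamma}OPT_{P^*}$. By (1), $f(S_P)\ge K$ for all corners $P$ of the cube.

We use a standard sampling inequality [18]. If $Z$ is a uniformly random $\ell$-subset of $S_P$ and $A$ is fixed, then

$$\mathbb Ef(A\cup Z)-f(A)\ge\frac\ell k\big(f(A\cup S_P)-f(A)\big)\ge\frac\ell k\big(K-f(A)\big).$$

To see this, order $S_P$ and charge each member of $Z$ its gain over $A$ and all its predecessors in $S_P$. Apply the inequality to the independent tails in turn. By (7) and Lemma 5,

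$$\mathbb Ef(Y)\ge K\Big(1-\prod_P(1-\ell_P/k)\Big)\ge K(\rho_t(\beta)-2\gamma).$$

By (8), $f(Y)\ge(\rho_t(\beta)-5\gamma)OPT_{P^*}$. Since $Y\subseteq\Phi(Q)$, inequality (1) gives $I_Q(\Phi(Q))\ge(\rho_t(\beta)-7\gamma)OPT_Q$. The space and time bounds follow by storing the lists in an array indexed by the grid. □

For one store confined to a line, the same proof with $d=1$ and $\beta=0$ gives ratio $3/4-\epsilon$. The drop to $19/27$ is therefore caused by the second dimension.

**Corollary 2.** *For all $t\ge1$ and $\beta\in(0,1]$,*

$$\rho_1^*(\beta)=\frac{19+6\beta^2+2\beta^3}{27},\qquad\rho_t(\beta)\le\rho_t^*(\beta)\le\rho_t(\beta)+\min\{\beta,1/t\}.$$

*In particular,*

$$\lim_{\beta\to0}\rho_t^*(\beta)=1-\Big(\frac{2t}{2t+1}\Big)^{2t+1},\qquad\lim_{t\to\infty}\rho_t^*(\beta)=1-(1-\beta)e^{-(1-\beta)}.$$

*Proof:* For large $k$, apply Theorem 2 with parameter $\beta-(2t+2)/k$. By (6), the index is $\beta$-stable. Continuity of $\rho_t$ gives $\rho_t^*(\beta)\ge\rho_t(\beta)$, and Theorem 1 gives $\rho_t^*(\beta)\le U_t(\beta)$.

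The monotonicity used in Lemma 5 shows that $\rho_t(0)\le\rho_t(\beta)$. With $s=1-\beta$, we also have

$$\frac d{d+1}\Big(1-\frac s{d+1}\Big)^d\le e^{-(1+ds)/(d+1)}\le e^{-s},$$

so $\rho_\infty(\beta)\le\rho_t(\beta)$. Hence $U_t(\beta)\le\rho_t(\beta)+\min\{\beta,1/t\}$. □

### 4.4 Polynomial-Time Construction

We now replace the exact optima by fractional solutions over reverse reachable (RR) sets [4]. An RR set rooted at $v$ consists of the nodes that reach $v$ in a random live-edge graph. Arithmetic on weights is counted at unit cost.

**Theorem 3.** *Fix $t$, and let $k\ge k_0(t,\epsilon)$. For every IC network, an index can be built in expected time polynomial in $n$, $1/\epsilon$, $1+\alpha\Delta$ and $\log(1/\delta)$, with the following properties. It always satisfies (6) with $\beta=0$. With probability at least $1-\delta$, it has ratio $1-1/e-\epsilon$ on all queries simultaneously. Its size and query time are as in Theorem 2.*

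*Proof:* Draw $\nu=\lceil n^2\gamma^{-2}\ln(2(n+1)^{k+1}/\delta)\rceil$ RR sets per root, and write $v_R$ for the root of $R$. For $u\in\mathbb R^V_{\ge0}$, let $u(R)=\sum_{v\in R}u_v$ and define

$$\Lambda_Q(u)=\frac1\nu\sum_Rw(v_R,Q)\min\{1,u(R)\},\qquad f_Q(S)=\Lambda_Q(\mathbf 1_S).$$

Both functions satisfy (1). Let $\widehat{OPT}_Q$ be the maximum of $f_Q$ over seed sets.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the sample estimates every $I(S,v)$ with $|S|\le k$ to within $\gamma/n$. Since $OPT_Q\ge\max_vw(v,Q)$, this gives

$$|f_Q(S)-I_Q(S)|\le\gamma\,OPT_Q\quad\text{for all }Q\text{ and all seed sets }S.\tag{9}$$

At each pivot $P$, let $u^P$ maximize $\Lambda_P$ subject to $\sum_vu_v=k$. This is a linear program whose constraint matrix has entries in $\{0,\pm1\}$, so polynomially many arithmetic operations suffice [21]. Let the tail of $P$ consist of $k$ independent draws from the distribution $u^P/k$.

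The expectation in (8) can be computed exactly, because the probability of missing each RR set is a product. For fixed $t$ there are polynomially many tests. Resampling, with the estimates of Lemma 6, therefore finds tails that pass all tests in expected polynomial time.

Consider the test of a query $Q$ and an RR set $R$. Put

$$z_R=\sum_P\frac{\ell_P}k\min\{1,u^P(R)\}\le1.$$

Under the original distribution of the tails, $Y$ meets $R$ with probability at least $1-e^{-z_R}\ge(1-1/e)z_R$. Summing over $R$ and using (1) and (7),

$$\mathbb Ef_{P^*}(Y)\ge(1-1/e)\sum_P\frac{\ell_P}k\Lambda_{P^*}(u^P)\ge(1-1/e)(1-2\gamma)e^{-2\gamma}\,\widehat{OPT}_{P^*}.$$

By (8) and (1), $f_Q(\Phi(Q))\ge(1-1/e-7\gamma)\widehat{OPT}_Q$. Then (9) gives $I_Q(\Phi(Q))\ge(1-1/e-9\gamma)OPT_Q$. □

The left side of (6) is an integer. For this index, queries closer than $\epsilon/(20t\alpha k)$ therefore differ in at most $2t+1$ seeds, which is three seeds for one store.

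## 5 Related Work

**Influence Maximization in Geo-social Networks.** The DAIM problem, the use of pivots and inequality (1) are due to Wang et al. [1], [2]. Zhong et al. [6] study where to place the sample locations. Reverse influence sampling originates with Borgs et al. [4], and recent work brings its running time close to linear for every budget [7], [8]. He and Kempe [9] use the word stability for a different question, namely how errors in the edge probabilities affect influence. We know of no earlier bound, in either direction, on the ratio achievable when close DAIM queries must share their seeds.

**Consistent Submodular Maximization.** The closest approximation thresholds concern elements that arrive in a stream, with a constant number of changes per arrival. Dütting et al. [10] prove tight expected ratios of $3/4$ for coverage and $2/3$ for monotone submodular functions. Balkanski et al. [12] obtain a tight ratio of about $0.794$ when the stream is known in advance. Fu et al. [11] achieve $1-1/e-\epsilon$ in expectation for coverage by gradually replacing independent samples.

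Those results follow a single sequence of inputs, and one arrival can change the optimum abruptly. Our model has a known, continuously varying objective on a space of dimension $2t$, and the two models are formally incomparable. Gradual exchange between precomputed solutions appears in [10], and Theorem 3 uses a concavity idea similar to that of [11]. Selecting high-gain elements first to obtain concentration is also standard; see, for example, [22]. Section 4 makes these ideas work at all queries at once.

**Topological Obstructions.** Meulemans et al. [13] give a general framework for the trade-off between continuity and solution quality, and apply it to kinetic spanning trees. Our question is of that kind. Fixed-point arguments also give dimension-dependent lower bounds in replicable learning [15], [16]. Lemma 3 adapts the classical dimension-counting proof of the Lebesgue covering theorem. Its additional step is to charge $2m+1$ dimensions to a team blocked at $m$ stores, which yields the exact constant for every $t$ as $\beta\to0$.

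## 6 Conclusion

Offline computation can raise the DAIM guarantee from $1-1/e$ to nearly $1$, but in the worst case only by letting a tiny move replace nearly all seeds. For one store and large $k$, we determined the whole trade-off. When only a vanishing fraction of the seeds may change, the limit is $1-(2t/(2t+1))^{2t+1}$ for $t$ stores, which tends to the constant of Wang et al.

For $t\ge2$ and $0<\beta<1$, our bounds leave a gap of at most $\min\{\beta,1/t\}$. We have not determined the optimal ratios for small $k$, or for the linear threshold and weighted cascade models. The results are worst-case statements, and we have not evaluated the indexes experimentally.
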